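\documentclass{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\eD}{e_{\mathrm{DCM}}}

\title{Polynomially Long Chaos in Noiseless Quenches\\ of Random $k$-XOR-SAT with Irregular Degrees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The synchronous quench on $k$-XOR-SAT flips, at each step, every variable that lies in more violated than satisfied clauses. Simulations indicate that this deterministic process can remain chaotic for a very long time, whereas the dynamical cavity method is justified only for the logarithmic time during which the process sees a tree. We prove that, from a uniformly random start on $n$ variables, chaos lasts for $n^c$ steps with a small $c>0$: the energy stays exponentially small in $k$, and no two visited configurations are close. This holds on Erd\H{o}s--R\'enyi instances with $k\ge4$ and mean degree $d\ge1$ when $d+k$ is large. It also holds on $d$-regular instances after deleting any sufficiently small positive fraction of the clauses at random, for example when $d=3$, $k\ge7$ or $d=4$, $k\ge14$. For $k$ large in terms of $d$, the cavity prediction for the energy converges and describes the diluted system throughout this time, up to an error that vanishes with the dilution. The proof uses rare subtrees that count in binary and release the randomness of the initial condition slowly. Exactly regular instances and exponential times are not covered.
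\end{abstract}

\section{Introduction}

Much is known about the energy landscapes of random constraint satisfaction problems, and far less about the long-time behavior of even the simplest algorithms on them. On sparse graphs, the main tools are the dynamical cavity method (DCM) \cite{NB,KM} and its backtracking version \cite{BHZ}. Maier, Behrens and Zdeborov\'a \cite{MBZ} extended both to hypergraphs and studied the synchronous quench on $d$-regular $k$-XOR-SAT. For $d=3$ and $k\ge4$ they observed that this greedy process hardly lowers the energy. It fluctuates chaotically for a time that appears to be exponential in the number of variables $n$. The cavity equations, which can be solved for about eight steps, reproduce the height of the plateau.

These two time scales are far apart. Rigorous versions of the DCM treat a fixed horizon, on sparse \cite{KM,LRW} as well as on dense systems \cite{DGPZ}, and the comparison with a tree ends after order $\log n$ steps. By then each spin can depend on the whole instance and the whole initial condition, and a deterministic process receives no new randomness. The long-time theorems we know for related processes use a Lyapunov function, as for $k=2$ \cite{GO}, or start near a solution \cite{SS}, or replace the dynamics by a stochastic one \cite{CD}. Energy plateaus of randomized local search have been studied by physics methods \cite{SM,BHW}.

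The first contribution of this work is a proof that the deterministic quench stays chaotic for polynomially many steps. It covers Erd\H{o}s--R\'enyi instances with mean degree $d\ge1$, and weakly diluted regular instances with $d\ge3$, whenever $k\ge4$ and $d+k$ is large. It also covers explicit small degrees. One of them is $d=4$ with $k\ge14$, in contrast with the fast convergence that \cite{MBZ} reports for even degrees on the basis of $k\le6$. The second contribution concerns the method. For $k$ large in terms of $d$, the DCM of the regular model predicts the energy of the weakly diluted system uniformly up to polynomial times.

The idea is that the instance contains its own source of noise. Some pendant trees of logarithmic size act as binary counters. They hide their initial state from the rest of the system until they flip one spin, at a random and polynomially late time. Chaos amplifies these rare flips, and the amplified randomness sustains the chaos. That rare regions can produce long time scales is familiar from Griffiths phases \cite{Gr}, and clocks have been used before to make symmetric networks compute \cite{Or}. The amplification step adapts the noise sensitivity of iterated Boolean functions \cite{BKS,MO}.

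Section~\ref{sec:model} defines the model and states the results. Section~\ref{sec:general} proves a criterion for chaos for general degree distributions, and Section~\ref{sec:appl} applies it. The appendices construct the counters and locate them in a random instance.

\section{Quench Dynamics on Random Hypergraphs}\label{sec:model}

\subsection{Notation}

\paragraph{Hypergraphs.} A hypergraph $G$ has $n$ variables and $m$ clauses, each containing $k\ge3$ variables. The set of clauses containing $i$ is $\partial i$, and $d_i=|\partial i|$. Variables and clauses are the \emph{nodes} of the factor graph, and the word tree refers to this graph. The distance between two variables is the least number of clauses on a path joining them.

\paragraph{Dynamics.} Given couplings $J_a\in\{\pm1\}$, clause $a$ is satisfied when $y_a=J_a\prod_{i\in a}x_i$ equals $+1$. The quench is
\begin{equation}\label{eq:dyn}
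x_i(t+1)=\sign\Big(\tfrac12x_i(t)+\sum_{a\in\partial i}J_a\prod_{j\in a\setminus i}x_j(t)\Big).
\end{equation}
As in \cite{MBZ}, a variable flips exactly when a strict majority of its clauses is violated. We follow the energy and the overlap,
\[
e(t)=-\frac1m\sum_ay_a(t),\qquad q(t,t')=\frac1n\sum_ix_i(t)x_i(t').
\]
The forward DCM for $d$-regular instances computes $\eD(t)=-\E y_a(t)$ on the infinite $d$-regular $k$-uniform hypertree with independent uniform initial spins. On a tree the couplings can be removed by changing the signs of variables, so $\eD$ does not depend on $J$.

\paragraph{Ensembles.} The Erd\H{o}s--R\'enyi ensemble $\mathsf P(d,k)$ has $\lfloor dn/k\rfloor$ independent uniform clauses. The diluted regular ensemble $\mathsf R(d,k,\varepsilon)$ is a random $d$-regular hypergraph whose clauses are deleted independently with probability $\varepsilon$. The parameters are fixed as $n\to\infty$, and whp means with probability tending to one.

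A statement about the trajectory up to time $n^c$ holds \emph{typically} if, whp over $G$, for every $J$ it holds for all but a fraction $\exp(-n^c)$ of the initial configurations. This includes the ferromagnet, the antiferromagnet and the spin glass.

\subsection{Results}

\begin{theorem}\label{thm:main}
There are absolute constants $K_0,c_0>0$ with the following property. Consider either
\begin{itemize}
\item[(a)] $\mathsf P(d,k)$ with $d\ge1$, $k\ge4$ and $d+k\ge K_0$; or
\item[(b)] $\mathsf R(d,k,\varepsilon)$ with $0<\varepsilon<\varepsilon_0(d,k)$, where $d=3$ and $k\ge7$, or $d=4$ and $k\ge14$, or $d\ge3$, $k\ge4$ and $d+k\ge K_0$.
\end{itemize}
Then there are $c>0$ and $q_*<1$, depending on the ensemble, such that typically
\begin{equation}\label{eq:chaos}
|e(t)|\le e_*\quad\text{and}\quad|q(t,t')|\le q_*\qquad\text{for all distinct }t,t'\in[0,n^c],
\end{equation}
with $e_*=(2d)^{-c_0k}$. For fixed $k$ and large $d$ one can take $e_*=O(d^{-k/2})$. In the first two cases of (b) one can take $e_*=2\cdot0.6^k$ and $e_*=2\cdot0.8^k$, respectively.
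\end{theorem}

Thus a positive fraction of the spins flips at every step, and no fixed point is reached and no cycle is completed in this time. For comparison, at a fixed point every variable has $\sum_{a\in\partial i}y_a\ge0$, with strict inequality if $d_i$ is odd. All fixed points therefore have energy at most about $-1/3$ when $d=3$ in (b), and at most about $-1/(2d)$ when $d$ is large in (a).

\begin{theorem}\label{thm:dcm}
For every $d\ge3$ there is $k_1(d)$ such that the following holds for $k\ge k_1(d)$. The sequence $\eD(t)$ converges exponentially fast. For every $\eta>0$ and every sufficiently small $\varepsilon>0$ there is $c>0$ such that, typically in $\mathsf R(d,k,\varepsilon)$,
\[
|e(t)-\eD(t)|\le\eta\qquad\text{for all }0\le t\le n^c.
\]
\end{theorem}

\section{Chaos on General Hypergraphs}\label{sec:general}

\subsection{A Criterion}

We work in the configuration model, where the half-edges of the variables are matched uniformly to those of the clauses. We assume that
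\begin{equation}\label{eq:deg}
\begin{gathered}
\text{the degree distribution converges to a law }(p_\delta)\text{ of mean at least }1,\\
p_1,p_3>0,\qquad\textstyle\sum_id_i^2=O(n),\qquad\max_id_i\le\log n.
\end{gathered}
\end{equation}
If repetitions inside clauses are allowed, both of our ensembles are configuration models given their degrees, and \eqref{eq:deg} holds whp. Excluding repetitions means conditioning on an event of probability bounded away from zero, which preserves statements that hold whp.

\paragraph{Cores.} Fix $0<\beta'<\beta<1$ and a finite set $D$ of degrees $\delta\ge3$ with $p_\delta>0$. Let $\Delta=\max D$ and $V_D=\{i:d_i\in D\}$. For a set $U$ of variables, a variable $i$ and $b\in\partial i$, write $k_b=|(b\cap U)\setminus i|$. We say that $U$ \emph{supports} $i$ if $d_i\in D$ and:
\begin{itemize}
\item[(S1)] $k_b\ge2$ for all but at most $(d_i-3)/2$ clauses $b\in\partial i$. Clauses with $k_b\ge2$ are called \emph{strong}.
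\item[(S2)] For every $a\in\partial i$ we have $\E\sign\big(\frac32+\sum_{b\in\partial i\setminus a}\xi_b\big)\le\beta'$, where the $\xi_b$ are independent signs with means $\beta^{k_b}$.
\end{itemize}
Both conditions are preserved when $U$ grows. A \emph{core} is a set that supports each of its members. A variable is \emph{robust} if it is supported by every set obtained from $V_D$ by removing at most two variables.

Let $\zeta$ be the limiting fraction of variables that lie in $V_D$ and are not robust. It exists by local convergence to the Galton--Watson hypertree. Put $p(D)=\sum_{\delta\in D}p_\delta$ and $\hat p=\sum_{\delta\in D}\delta p_\delta/\sum_\delta\delta p_\delta$.

\begin{theorem}\label{thm:crit}
Assume \eqref{eq:deg} and $\zeta\le(\Delta k)^{-130}$. Then for some $c>0$, \eqref{eq:chaos} holds typically with any constants
\begin{equation}\label{eq:stars}
e_*>\big(1-(1-\beta)\hat p\big)^k+5k^2\Delta\zeta,\qquad q_*>1-(1-\beta)\big(p(D)-5k\zeta\big).
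\end{equation}
\end{theorem}

The rest of this section proves Theorem~\ref{thm:crit}. Constants may depend on the ensemble and on $D,\beta,\beta'$, but not on the parameter $\alpha$ introduced below.

\subsection{Timers}

The next two lemmas are proved in Appendices~\ref{app:timer} and~\ref{app:graph}.

\begin{lemma}\label{lem:timer}
There is $A=A(k)$ such that for every $L\ge1$ there is a $k$-uniform hypertree $\mathbb T_L$ with the following properties. It has at most $AL$ nodes. Its root variable $u$ has degree $2$, and its other variables have degree $1$ or $3$. Suppose that $\mathbb T_L$ is attached to an arbitrary instance by placing $u$ in one further clause. For all couplings there are configurations $z_1,\dots,z_{2^L}$ of $\mathbb T_L$ such that, if $\mathbb T_L$ starts in $z_\tau$, then
\[
x_u(t)=+1\ \text{ for }t<\tau,\qquad x_u(\tau)=-1,
\]
whatever happens outside $\mathbb T_L$.
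\end{lemma}

A copy of $\mathbb T_L$ attached in this way is a \emph{timer}. Given a family of disjoint timers, the \emph{reduced graph} $G'$ is obtained by collapsing each of them to its root, which becomes a leaf.

Suppose that a ball around $i$ in $G'$ is a tree, and let $a\in\partial i$. The \emph{branch} $(i,a)$ is the part of the ball that stays connected to $i$ when $a$ is removed. It is rooted at $i$, and $|j|=\dist(i,j)$ is the depth of $j$. The \emph{children} of a variable are the other variables of its child clauses. Given a core $U\ni i$, a variable $j$ of the branch is a \emph{core descendant} if all variables on the path from $i$ to $j$, including $j$, lie in $U$.

\begin{lemma}\label{lem:graph}
Under the assumptions of Theorem~\ref{thm:crit} there are $c_1>0$ and an integer $C_1$ such that the following holds for every small enough $\alpha>0$. Put $L=\lfloor\alpha\log n\rfloor$, $N=2^L$ and $R=C_1L$. Whp $G$ contains a family of disjoint timers and a core $U$ disjoint from them such that:
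\begin{itemize}
\item[(G1)] $|V_D\setminus U|\le(5k\zeta+o(1))n$;
\item[(G2)] the ball of radius $c_1\log n$ in $G'$ around each $i\in U$ is a tree with at most $n^{1/10}$ nodes;
\item[(G3)] in every branch $(i,a)$ with $i\in U$, at least $N2^{AL}$ timers of depth at most $R$ are children of core descendants.
\end{itemize}
\end{lemma}

From now on we fix such a graph and arbitrary couplings, and set $T=N/2$. Only the initial configuration is random.

\paragraph{The initial condition as noise.} A timer is \emph{armed} if it starts in one of the configurations $z_\tau$. Timers are armed independently, each with probability at least $2\cdot2^{-AL}$. By Chernoff's bound, except with probability $n\Delta e^{-N/4}$, at least $N$ of the timers in (G3) are armed in every branch. We condition on such a set of armed timers, and on the initial states of the unarmed ones.

The firing times $\tau_u$ of the armed timers are now independent and uniform on $\{1,\dots,N\}$. We realize $\tau_u$ as the first $t$ with $\omega_u(t)=1$, where the $\omega_u(t)$, $1\le t\le N$, are independent Bernoulli variables of mean $1/(N-t+1)$. For $t\le T$ this mean lies in $[1/N,1/2]$. For a variable $j$ of $G'$ that is not a timer, let $\omega_j(0)=x_j(0)$. All other $\omega_j(t)$ are constants.

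For each variable $l$ of $G'$, the spin $x_l(t)$ is a function of $\omega_l(0),\dots,\omega_l(t)$ and of the spins of its neighbors before time $t$. For an armed timer this holds because its spin is $+1$ before it fires, and the firing time determines its initial state. By induction we obtain a light cone:
\begin{equation}\label{eq:cone}
x_l(t')\text{ can depend on }\omega_j(t'')\text{ only if }\dist(l,j)\le t'-t''.
\end{equation}

\subsection{The Front of the Light Cone}

We will choose an integer $W$ with $R\le W\le C_2L$. We then take $\alpha<1/2$ so small that $5W\le c_1\log n$, so that all the branches below are trees. For $i\in U$ and $a\in\partial i$ define
\begin{align*}
\Omega_{i,a}(t)&=\{\omega_j(t-|j|):\ j\text{ in the branch }(i,a),\ |j|\le\min(t,W)\},\\
B_{i\to a}(t)&=\E\big[x_i(t)\ \big|\ \text{all }\omega\text{ outside }\Omega_{i,a}(t)\big].
\end{align*}
The bias $B_{i\to a}(t)$ measures how well $x_i(t)$ can be predicted without the information that reaches $i$ from the branch exactly at time $t$.

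\paragraph{A read-once formula.} Let $\Xi$ be any set of variables of the form $\omega_j(t-|j|)$, with $j$ in the branch and $|j|\le2W$. Condition on all other $\omega$. Suppose that $t'+\dist(i,l)\le t$ and that $x_l(t')$ depends on $\omega_j(t-|j|)$. Then \eqref{eq:cone} and the triangle inequality force $t'+\dist(i,l)=t$, with $l$ on the path from $i$ to $j$.

Consequently, for $l$ in the branch, $X_l:=x_l(t-|l|)$ depends only on the part of $\Xi$ located at or below $l$. For $l\in U$ with $|l|<\min(t,W)$, equation \eqref{eq:dyn} becomes
\begin{equation}\label{eq:gate}
X_l=\sign\Big(w_l+\sum_{b}J_b\prod_{j\in b\setminus l}X_j\Big),
\end{equation}
where $b$ runs over the child clauses of $l$. The inputs $X_j$ are \emph{independent}. The number $w_l\in\{\pm\frac12,\pm\frac32\}$ collects the previous spin of $l$ and the term of its parent clause, and it is fixed by the conditioning. All feedback caused by the symmetry of the interactions is contained in these numbers.

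Let $\pi_b$ be the probability that the terms in \eqref{eq:gate} other than that of $b$ sum to $\pm\frac12$. On this event we call $b$ \emph{pivotal}: flipping one of its inputs flips $X_l$. Otherwise such a flip has no effect. Put $\kappa=((1-\beta)/2)^\Delta$.

\begin{lemma}\label{lem:gate}
Let $l\in U$, and let the inputs of \eqref{eq:gate} be any independent signs with $|\E X_j|\le\beta$ for $j\in U$. Then $|\E X_l|\le\beta'$, and $\kappa\le\pi_b\le1-\kappa$ for every child clause $b$.
\end{lemma}

\begin{proof}
The term of $b$ has mean at most $\beta^{k_b}$ in absolute value. The first claim follows from (S2), monotonicity and symmetry.

Let $r=\lfloor(d_l-3)/2\rfloor$. By (S1), the child clauses other than $b$ include at least $r+1$ strong ones and at most $r$ others. Fix the terms of the latter. Together with $w_l$ they sum to a half-integer of absolute value at most $r+\frac32$. The possible totals form a progression of half-integers with step $2$, minimum at most $\frac12$ and maximum at least $-\frac12$. One of them is therefore $\pm\frac12$. Each strong term takes each sign with probability at least $(1-\beta)/2$, so $\pi_b\ge\kappa$. For the upper bound, fix all terms except one strong term. At most one of its two values gives a total of $\pm\frac12$.
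\end{proof}

\subsection{Renewal of the Randomness}

\begin{proposition}\label{prop:renew}
There is $W$ with $R\le W\le C_2L$ such that, with probability at least $1-e^{-N/2}$,
\begin{equation}\label{eq:bias}
|B_{i\to a}(t)|\le\beta\qquad\text{for all }i\in U,\ a\in\partial i,\ 0\le t\le T.
\end{equation}
For $t\le W$ the bound holds surely.
\end{proposition}

\begin{proof}
If $t\le W$, take $\Xi=\Omega_{i,a}(t)$. The core descendants at depth $t$ carry uniform initial spins. Applying Lemma~\ref{lem:gate} upwards gives the bound.

Now let $W<t\le T$ and $s=t-W$. We use the randomness present at time $s$ to show that the formula \eqref{eq:gate} is very likely to be sensitive to the timers.

\emph{Step 1: conditioning.} Let $\Omega=\Omega_{i,a}(t)$. Let $\Omega'$ be the union of the sets $\Omega_{j,b(j)}(s)$ over the core descendants $j$ at depth $W$, where $b(j)$ is the parent clause of $j$. Apart from constants, $\Omega$ and $\Omega'$ are disjoint. Their union is a set $\Xi$ of the form considered above, and we condition on all $\omega$ outside it.

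For such $j$, the spin $X_j=x_j(s)$ then depends only on $\Omega_{j,b(j)}(s)$, and its mean is $B_{j\to b(j)}(s)$. The conditioning thus determines whether the following event $\mathcal E$ occurs:
\begin{itemize}
\item all these means lie in $[-\beta,\beta]$;
\item below every core descendant at depth $W-R$ there is an armed timer $u$ that is a child of a core descendant and satisfies $|u|\le W$ and $\tau_u\ge t-|u|$.
\end{itemize}
Assume $\mathcal E$. By Lemma~\ref{lem:gate}, $|\E X_l|\le\beta'$ for all core descendants with $|l|<W$. Define
\[
\mu_l=\E[X_l\mid\Omega'],\qquad\rho_l=\Var(\mu_l)/\Var(X_l),
\]
with $\rho_l=0$ if $X_l$ is constant. Then $\mu_i=B_{i\to a}(t)$, and the $\mu_l$ at a common depth are independent. If $|l|\le W$ and $l$ is not a core descendant, then $X_l$ does not depend on $\Omega'$, so $\rho_l=0$. We will show that $\Prob(|\mu_i|>\beta)\le e^{-N}$.

\emph{Step 2: injection.} Let $l$ be a core descendant at depth $W-R$, and let $u$ be the timer provided by $\mathcal E$. The spin $X_u$ is determined by $\omega_u(t-|u|)\in\Omega$ and has variance at least $2/N$. Flipping it flips $X_l$ if all clauses on the path from $u$ to $l$ are pivotal. There are at most $R$ such events, and they depend on disjoint subtrees. Hence
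\[
1-\rho_l\ \ge\ \E\Var(X_l\mid\Omega')\ \ge\ \E\Var\big(X_l\mid\text{all but }\omega_u(t-|u|)\big)\ \ge\ 2\kappa^R/N.
\]

\emph{Step 3: amplification.} Let $l$ be a core descendant with $|l|<W$ whose children all have $\rho_j\le\rho$. Expand $X_l=\sum_Sc_S\prod_{j\in S}\chi_j$, where the $\chi_j$ are the nonconstant inputs, centered and normalized. The variables $\E[\chi_j\mid\Omega']$ are independent and centered, with variances $\rho_j$. Therefore
\[
\Var(\mu_l)\le\sum_{S\ne\emptyset}c_S^2\rho^{|S|},\qquad\Var(X_l)=\sum_{S\ne\emptyset}c_S^2\le1.
\]
Choose two children $j,j'\in U$ in a strong child clause $b$. We can write $X_l=P+QX_jX_{j'}$, where $P$ and $Q$ depend on the other inputs and $Q^2$ is the indicator that $b$ is pivotal. This gives
\[
\sum_{S\ni j,j'}c_S^2=\pi_b\Var(X_j)\Var(X_{j'})\ge\nu:=\kappa(1-\beta^2)^2,
\]
and so $\rho_l\le(1-\nu)\rho+\nu\rho^2$. This increasing map multiplies $(1-\rho)/\rho$ by at least $1+\nu$. By Step 2, every core descendant $l$ at depth $W-R-R'$ has $\rho_l\le N\kappa^{-R}(1+\nu)^{-R'}$. Chebyshev's inequality yields
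\begin{equation}\label{eq:cheb}
\Prob(|\mu_l|>\beta)\le\frac{N\kappa^{-R}(1+\nu)^{-R'}}{(\beta-\beta')^2}.
\end{equation}

\emph{Step 4: error correction.} Fix $\ell_0$ with $(1-\kappa)^{\ell_0}\le\beta-\beta'$, and put $\Gamma=(\Delta k)^{\ell_0}$. Call a core descendant $l$ \emph{bad} if $|\mu_l|>\beta$. We claim that a bad $l$ with $|l|\le W-\ell_0$ has at least two bad core descendants $\ell_0$ levels below it.

Given $\Omega'$, the inputs of each gate remain independent, so the $\mu$'s propagate as the means of independent signs. Suppose that at most one value on that level is bad, and replace it by $0$. By Lemma~\ref{lem:gate}, the recomputed value at $l$ lies in $[-\beta',\beta']$. Now restore the bad value. At each gate on its path to $l$, the change is multiplied by at most $\pi_b$. This probability involves only inputs off the path, so it is at most $1-\kappa$. Hence $|\mu_l|\le\beta'+(1-\kappa)^{\ell_0}\le\beta$, proving the claim.

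If core descendants on one level are bad with probability at most $\theta$, then by independence those $\ell_0$ levels higher are bad with probability at most $(\Gamma\theta)^2$. Choose $R'=O(L)$ so that \eqref{eq:cheb} is at most $1/(e\Gamma^2)$, and set
\[
W=R+R'+\ell_0L.
\]
The quantity $\Gamma^2\theta$ is squared $L$ times on the way to the root. Thus $\Prob(|\mu_i|>\beta)\le e^{-2^L}=e^{-N}$ on $\mathcal E$.

\emph{Step 5: induction.} Except with probability $n\Delta2^{-N}$, every branch has an armed timer as in (G3) with $\tau_u>T$. In that case $\mathcal E$ holds at the first time at which \eqref{eq:bias} fails. So \eqref{eq:bias} fails with probability at most $n\Delta(2^{-N}+Te^{-N})\le e^{-N/2}$ for large $n$.
\end{proof}

\subsection{From Biases to Observables}\label{sec:obs}

\begin{proof}[Proof of Theorem~\ref{thm:crit}]
Let $\mathcal F_t$ be generated by the $\omega_j(t'')$ with $t''<t-2W$. By Markov's inequality, except with probability $n(T+1)e^{-N/2}$,
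\begin{equation}\label{eq:cond}
\Prob\big(\text{\eqref{eq:bias} fails}\mid\mathcal F_t\big)\le1/n\qquad\text{for all }t\le T.
\end{equation}

For a clause $a$, condition on all $\omega$ outside $\bigcup_{i\in a\cap U}\Omega_{i,a}(t)$. By \eqref{eq:cone}, the spins $x_i(t)$ with $i\in a\cap U$ are then independent with means $B_{i\to a}(t)$, and the other spins of $a$ are fixed. Also, $x_i(t')$ does not depend on $\Omega_{i,a}(t)$ when $t'<t$. Hence \eqref{eq:cond} implies
\[
\big|\E[y_a(t)\mid\mathcal F_t]\big|\le\beta^{|a\cap U|}+\frac1n,\qquad\big|\E[x_i(t)x_i(t')\mid\mathcal F_t]\big|\le\beta+\frac1n\quad(i\in U).
\]

Given $\mathcal F_t$, the terms $x_i(t)x_i(t')$ and $y_a(t)$, for $i\in U$ and $a\in\partial i$, depend only on the $\omega$ within distance $2W+1$ of $i$. By (G2), each of the two families has a dependency graph of degree less than $\chi=n^{1/10}$. A sum of $r$ variables in $[-1,1]$ with such a graph deviates from its mean by $\lambda$ or more with probability at most $2\exp(-\lambda^2/(2\chi r))$ \cite{Ja}. We take $\lambda=n^{0.9}$ and a union bound over $t,t'$. The terms that involve no variable of $U$ are bounded by $1$. This gives, for all distinct $t,t'\le T$,
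\[
|e(t)|\le\frac1m\sum_a\beta^{|a\cap U|}+o(1),\qquad|q(t,t')|\le1-(1-\beta)\frac{|U|}n+o(1).
\]

Whp the average of $\beta^{|a\cap V_D|}$ over the clauses is $(1-(1-\beta)\hat p)^k+o(1)$. By (G1), at most $(5k\Delta\zeta+o(1))n$ clauses meet $V_D\setminus U$, and $m\ge(1-o(1))n/k$. This proves \eqref{eq:chaos} with \eqref{eq:stars}. The failure probabilities, including that for arming the timers, add up to at most $e^{-N/5}$. Any $c<\alpha\log2$ therefore works.
\end{proof}

\section{Application to Quenches in Random $k$-XOR-SAT}\label{sec:appl}

\subsection{The Chaotic Range of Parameters}

We now prove Theorem~\ref{thm:main}. In $\mathsf R(d,k,\varepsilon)$ the degree law is binomial, so $p_1,p_3>0$. There we take $D=\{d\}$, and $p(D)$ and $\hat p$ tend to $1$ as $\varepsilon\to0$. If the variables of the regular hypertree are robust, then also $\zeta\to0$.

\paragraph{Degree three.} The expectation in (S2) is $1-\frac12\prod_b(1-\beta^{k_b})$. For $k\ge7$, removing two neighbors leaves exponents that are at least $(4,6)$ or $(5,5)$. With $\beta=0.6$ the expectation is below $\beta'=0.59$ in both cases. Condition (S1) is clear.

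\paragraph{Degree four.} The expectation is $1-\frac14\prod_b(1-\beta^{k_b})$. For $k\ge14$ the exponents are at least $(11,13,13)$ or $(12,12,13)$. With $\beta=0.8$ it is below $\beta'=0.797$.

For both degrees Theorem~\ref{thm:crit} gives the stated bounds. On the infinite hypertree, the sure part of Proposition~\ref{prop:renew} applies with $W=\infty$. In particular $|\eD(t)|\le0.8^k$ for all $t$ when $d=4$ and $k\ge14$, so the cavity solution itself never cools.

\paragraph{General degrees.} In $\mathsf P(d,k)$ let $D$ consist of the integers in $[\max(3,d/2),\,2d+3]$. In both ensembles, with $\varepsilon$ small, we have
\[
\Delta\le5d,\qquad p(D)\ge c_2,\qquad1-\hat p\le e^{-c_2d}
\]
for an absolute $c_2>0$. For the Poisson law this follows from Chernoff's bound when $d$ is large and from compactness otherwise.

For $\delta\ge3$, let $\varphi=\E\sign(\frac32+\xi_1+\dots+\xi_{\delta-1})$, where the $\xi$'s are independent signs with nonnegative means. Then, for an absolute constant $C$,
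\begin{equation}\label{eq:phi}
\varphi\le\frac78\ \text{ if all means are at most }\frac1{8\delta},\qquad\varphi\le\frac C{\sqrt\delta}\ \text{ if all but two means are at most }\frac1\delta.
\end{equation}
Indeed, for zero means $\varphi=\Prob(|\sum\xi|\le1)\le\frac34$, and $\varphi$ is $1$-Lipschitz in each mean. For the second bound, replace the two exceptional signs by $+1$ and apply the Berry--Esseen theorem.

\paragraph{Large order.} Take $\beta'=\min(\frac78,C\sqrt{2/d})$ and $\beta=\sqrt{\beta'}$. Then $\beta\le(2d)^{-c_3}$ for an absolute $c_3>0$, so $\beta^r\le1/(8\Delta)$ for an absolute integer $r\ge2$. By \eqref{eq:phi}, a variable of $V_D$ is robust if each of its clauses contains at least $r+2$ other variables of $V_D$. Therefore
\[
\zeta\le\Delta k^{r+1}e^{-c_2d(k-r-2)}\le e^{-c_2dk/2}\le(\Delta k)^{-130}
\]
for all $d\ge1$, once $k$ exceeds an absolute constant $k_0$. The number $1-(1-\beta)\hat p$ is bounded away from $1$ and is at most $\beta+e^{-c_2d}$. It is thus at most a fixed negative power of $2d$. For $k_0$ large, \eqref{eq:stars} allows $e_*=(2d)^{-c_0k}$ and $q_*<1$.

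\paragraph{Large degree.} Fix $k\ge4$ and let $d$ be large. Take $\beta'=C\sqrt{2/d}$ and $\beta=2\beta'$. Then $\beta^{k-1}\le\beta^3\le1/\Delta$. Removing two neighbors affects at most two clauses. By \eqref{eq:phi}, a variable of $V_D$ is therefore robust if all its neighbors lie in $V_D$. Hence $\zeta\le\Delta ke^{-c_2d}$, and Theorem~\ref{thm:crit} applies with $e_*=O(d^{-k/2})$ and $q_*<1$. Using this for the finitely many $k\le k_0$, and decreasing $c_0$ if necessary, completes the proof of Theorem~\ref{thm:main}. \qed

\subsection{The Dynamical Cavity Method at Long Times}

To prove Theorem~\ref{thm:dcm} we show that a process with small biases forgets its past. Fix $d\ge3$, and take $D=\{d\}$, $\beta'=7/8$, $\beta=0.9$ and $\gamma=\beta^{k-1}$. For large $k$ and small $\varepsilon$, Section~\ref{sec:general} applies by \eqref{eq:phi}.

\paragraph{Slices.} In terms of the clauses, the quench reads
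\[
y_a(t+1)=y_a(t)\prod_{i\in a}\sign\Big(\tfrac12+\sum_{b\in\partial i}y_b(t)\Big).
\]
Root the regular hypertree at a clause $o$, and keep the clauses of depth $|a|\le h$. For $t\ge2h$ define the slices $Y^s_a=y_a(t-h+s-|a|)$, $0\le s\le h$. For $s\ge2$ and $|a|<h$ they satisfy
\begin{equation}\label{eq:slice}
Y_a^s=\sigma_a\prod_{i}\sign\Big(w_a+\sum_{b\in\partial i\setminus a}Y_b^s\Big),
\end{equation}
where $i$ runs over the variables of $a$ other than its parent. Here $w_a=\frac12+Y_a^{s-1}$, and $\sigma_a$ is $Y_a^{s-1}$ times the factor of the parent variable, if there is one. The pair $(\sigma_a,w_a)$ is a function of at most $d-1$ entries of $Y^{s-1}$ at depth $|a|$ and at most one entry of $Y^{s-2}$ at depth $|a|-1$.

Call a random sequence $Y^0,\dots,Y^h$ \emph{admissible} if, for each $s\ge2$, it satisfies \eqref{eq:slice}, and the entries of $Y^s$ at depth $h$ have, given the earlier slices, a law that is a mixture of product laws with means in $[-\gamma,\gamma]$.

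\begin{lemma}\label{lem:forget}
For $k\ge k_1(d)$, any two admissible sequences satisfy $|\E Y_o^h-\E\tilde Y_o^h|\le10\cdot2^{-h}$.
\end{lemma}

\begin{proof}
We couple one slice at a time. Given the earlier slices, first draw the two mixture components. Each slice is then a read-once formula in independent signs. By \eqref{eq:phi}, each factor in \eqref{eq:slice} has mean at most $\beta$ in absolute value, so all the means $m_a$ of the entries lie in $[-\gamma,\gamma]$. The slice can be sampled from the root downwards: the clauses just below $a$ have the product law with means $m_b$, conditioned on \eqref{eq:slice}.

Couple the roots optimally. Below a clause $a$, distinguish two cases.

If $(\sigma_a,w_a,Y_a^s)$ is the same in both copies, the two product laws are conditioned on the same event, of probability at least $1/3$. We couple the conditioned laws so that they differ with probability at most $3\sum_b|m_b-\tilde m_b|$.

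Otherwise, choose $\lceil\sqrt k\rceil$ of the factors in \eqref{eq:slice} at random. Their product has mean at most $\beta^{\sqrt k}$ in absolute value. In each copy, the clauses in the remaining factors therefore have a joint law within total variation distance $O(\beta^{\sqrt k}+kd\gamma)$ of the uniform law. We couple these clauses optimally and then sample the rest. Each clause just below $a$ differs with probability at most $\epsilon_k$, where $\epsilon_k\to0$ as $k\to\infty$.

Taking maxima over the clauses at depth $\ell$, let $r_\ell^s$ be the probability that $Y_a^s$ differs, $z_\ell$ the probability that $(\sigma_a,w_a)$ differs, and $\lambda_\ell$ the expectation of $|m_a-\tilde m_a|$. Then
\begin{align*}
\lambda_h&\le2\gamma,&\lambda_\ell&\le2\gamma z_\ell+kd\beta^{k-2}\lambda_{\ell+1},\\
r_0^s&\le\lambda_0,&r^s_{\ell+1}&\le\epsilon_k(r^s_\ell+z_\ell)+3kd\lambda_{\ell+1}.
\end{align*}
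We claim that $r_\ell^s\le g_\ell^s:=2^{\ell-h}+2^{2-s}$. This is trivial for $s\le2$. If it holds for the earlier slices, then $z_\ell\le4dg_\ell^s$. For large $k$ the first line gives $\lambda_\ell\le k^{-2}g_\ell^s$, by downward induction on $\ell$ and $g^s_{\ell+1}\le2g^s_\ell$. The second line then gives $r_\ell^s\le g_\ell^s$ by upward induction. Finally, $g_0^h=5\cdot2^{-h}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dcm}]
The entries of $Y^s$ at depth $h$ refer to the time $t_s=t-2h+s$. Condition on all $\omega$ outside the sets $\Omega_{j,b}(t_s)$, where $|b|=h$ and $j$ is a variable of $b$ other than its parent. By \eqref{eq:cone}, this fixes the earlier slices. It also makes the entries $Y_b^s$ at depth $h$ independent, with means of absolute value $\prod_j|B_{j\to b}(t_s)|$.

On the infinite hypertree, with $W=\infty$, these products are surely at most $\gamma$. The slices are thus admissible for every $t\ge2h$. Lemma~\ref{lem:forget} gives
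\[
|\eD(t)-\eD(t')|\le10\cdot2^{-\lfloor t/2\rfloor}\qquad(t'\ge t).
\]

In $\mathsf R(d,k,\varepsilon)$, fix $h$ with $10\cdot2^{-h}<\eta/2$. Consider a clause $o$ such that all variables within distance $2h$ of it lie in $U$. By (G1), the fraction of clauses without this property is below $\eta/8$ when $\varepsilon$ is small. If $t<2h$, then $\E y_o(t)=-\eD(t)$ exactly.

If $2h\le t\le T$, condition on $\mathcal F_t$ and assume \eqref{eq:cond}. For large $n$, the sets $\Omega_{j,b}(t_s)$ are independent of $\mathcal F_t$. In each slice, the means at depth $h$ leave $[-\gamma,\gamma]$ with probability at most $1/n$. Using zero means from the first such slice onwards yields an admissible sequence within total variation distance $h/n$. Hence
\[
\big|\E[y_o(t)\mid\mathcal F_t]+\eD(t)\big|\le\eta/2+2h/n.
\]
Summing over the clauses and using the concentration bound of Section~\ref{sec:obs} proves the theorem.
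\end{proof}

\section{Conclusion}

In the ensembles and parameter ranges of Theorem~\ref{thm:main}, the deterministic quench stays chaotic for $n^c$ steps. For large $k$ and weak dilution, its energy follows the dynamical cavity prediction throughout this time. A computation on a tree thus remains accurate long after the dynamics has explored the loops of the instance.

Three questions remain open. The exponent $c$ is small, and timers that fire once cannot account for the exponential times seen in \cite{MBZ}. Exactly regular instances have no pendant trees, so the proof needs $\varepsilon>0$, and its exponent tends to zero with $\varepsilon$. Finally, our worst-case bound on the feedback is too weak for $k=3$, and for $d=3$ with $4\le k\le6$.

\appendix

\section{Construction of the Timers}\label{app:timer}

We prove Lemma~\ref{lem:timer}. Changing the signs of variables other than the root reduces to the case $J_a=+1$ on $\mathbb T_L$.

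\paragraph{Sources.} A \emph{source} for a sign sequence $f$ is a finite rooted hypertree, with an initial state, whose root follows $f$ when placed in one further clause, whatever that clause does. For $f\equiv+1$, give the root two clauses with $k-1$ leaves each, and set all spins to $+1$.

Suppose that $g(t)=f(t)f(t+1)$ has a source. Give a new root two clauses. Each contains, besides the new root, one leaf, the root of a source for $g$, and the roots of $k-3$ sources for $+1$. Start the new root and the two leaves at $f(0)$. If they equal $f(t)$ at time $t$, each leaf receives the term $g(t)f(t)=f(t+1)$. The root receives this term twice, which outvotes its third clause. This is a source for $f$.

Applying $f\mapsto g$ eight times gives $f(t)f(t+8)$, because $(1+z)^8=1+z^8$ modulo $2$. So every sequence of period $8$ has a source of bounded size. Once the root is attached, all its variables have degree $1$ or $3$.

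\paragraph{Gates.} Take variables $v_0,\dots,v_{8L-1}$. Join $v_j$ to $v_{j+1}$ by a clause containing a source for a sequence $g_j$. Give $v_j$ a third clause containing a source for a sequence $\theta_j$. Fill the remaining places with sources for $+1$. Then
\[
x_{v_j}(t+1)=\operatorname{maj}\big(g_{j-1}(t)x_{v_{j-1}}(t),\ g_j(t)x_{v_{j+1}}(t),\ \theta_j(t)\big).
\]
Encode the bits $0$ and $1$ by $+1$ and $-1$. The sequence $\theta_j$ selects AND or OR, and the sequences $g$ negate inputs.

Call $v_j$ active at time $t$ if $j+t$ is odd. Active values depend only on earlier active values, and at each step a link is read by only one variable that becomes active. We may therefore prescribe each active value to be an AND or an OR of its two neighbors, negated or not, in any pattern of period $8$ in time.

\paragraph{A counter.} Divide the path into $L$ cells of eight variables. A cell holds an incoming carry $P$ and a stored bit $Q$. Write $S=P\oplus Q$ and $C=PQ$, and let $C'$ be the value of $C$ in the cell to the left. The active values are prescribed as follows, with positions as columns and times as rows:
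\[
\begin{array}{c|cccccccc}
&0&1&2&3&4&5&6&7\\\hline
0&&P&&Q&&0&&0\\
1&P&&PQ&&Q&&0&\\
2&&P\bar Q&&\bar PQ&&Q&&0\\
3&0&&S&&C&&0&\\
4&&S&&0&&C&&0\\
5&0&&S&&0&&C&\\
6&&0&&S&&0&&C\\
7&C'&&0&&S&&0&\\
8&&C'&&S&&0&&0
\end{array}
\]
Each entry is an allowed gate applied to the two entries diagonally above it. For example, $S=P\bar Q\vee\bar PQ$, $C=\neg(\bar PQ)\wedge Q$ and $0=S\wedge C$.

As left neighbor of $v_0$, use a source that equals $1$ exactly at the times $t\equiv6\pmod8$. As right neighbor of $v_{8L-1}$, use the root $u$. Position $7$ never negates its right input, and its entries are unchanged if that input is always $0$. Let it perform AND at its inactive times.

Start the path and $u$ at $0$. The first cell receives a carry every eight steps, and each cell emits one carry for every two it receives. As long as $u$ stays at $0$, the variable $v_{8L-1}$ stays at $0$ until the last cell emits its first carry. This happens at a finite time that is at least $2^L$.

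Let $\mathbb T_L$ consist of two copies of this construction that share only $u$. The copies remain identical and outvote the outer clause of $u$. So $u$ copies $v_{8L-1}$ with a delay of one step, and it first flips at a time $\tau_0\ge2^L$ that does not depend on the outside. Take for $z_\tau$ the state of $\mathbb T_L$ at time $\tau_0-\tau$. \qed

\section{Timers and Cores in the Random Hypergraph}\label{app:graph}

We prove Lemma~\ref{lem:graph}. The difficulty is that the core must not avoid the timers. We disguise groups of timers as ordinary variables, and build the core before revealing where most of them are.

\paragraph{Finding timers.} For each $\delta\in D$, fix $Q=\lfloor n/\log^4n\rfloor$ groups of $\delta$ variables of degree $3$, all groups being disjoint. Call these variables \emph{candidates}, and designate one half-edge of each as outer.

Treat the groups in turn. Try to grow a copy of $\mathbb T_L$ from the two inner half-edges of each candidate in the group, revealing one matched pair at a time. Abandon the group if a revealed partner is a candidate, a node met before, or a variable of the wrong degree. Skip a group if one of its candidates has already been hit.

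Only $O(n/\log^3n)$ pairs are revealed. Each revelation is therefore acceptable with conditional probability at least a constant $\vartheta>0$, and each given group is hit with conditional probability $o(1)$. By Markov's and Chernoff's inequalities, whp $o(Q)$ groups are skipped and at least $\frac14Q\vartheta^{A\Delta L}$ groups of each size are completed. Among that many first completed groups, whp at least half are never hit. For a constant $C_3$ and small $\alpha$, we can thus keep $M=\lceil ne^{-C_3L}\rceil$ completed groups of each size whose outer half-edges are unrevealed. Their copies of $\mathbb T_L$ are our timers.

\paragraph{Disguising timers.} Form $G_0$ by deleting these timers and attaching the outer half-edges of each kept group to one new \emph{marked} variable. A variable of $G_0$ is \emph{free} if it is marked, or if it has degree in $D$, is not a candidate, and was not met in the exploration.

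Given the exploration, the remaining half-edges are matched uniformly, so free variables of equal degree are exchangeable. We may therefore first generate $G_0$ without its marks, and then choose the marked set $F$ uniformly with $M$ free variables of each degree. The reduced graph $G'$ arises from $G_0$ by splitting each marked variable into leaves. Let $H$ be the factor graph of $G_0$ restricted to the free variables and all clauses.

\paragraph{Two properties of $G_0$.} Let $G^+$ be obtained from $G$ by merging each of the original groups into one variable. It is a configuration model satisfying \eqref{eq:deg}. The graph $G_0$ maps to $G^+$ injectively on edges, and $H$ embeds in the part of $G^+$ where degrees are at most $K=\Delta k$. It suffices to check the following two properties in $G^+$.

First, for a small $c_1>0$, whp all but $o(n)$ balls of radius $c_1\log n$ are trees with at most $n^{1/10}$ nodes. Indeed, since the squared degrees sum to $O(n)$, the expected number of paths of length $\ell$ from a uniform variable is $e^{O(\ell)}$. Moreover, an exploration of $n^{1/10}$ nodes closes a cycle with probability $O(n^{-4/5}\log^2n)$.

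Second, put $\Lambda=km\ge n/2$. Whp
\begin{equation}\label{eq:sparse}
\text{every set of }x\text{ nodes of }H,\ 1\le x\le K^{-120}\Lambda,\text{ spans fewer than }1.05\,x\text{ edges}.
\end{equation}
We may ignore isolated nodes. With $y=\lceil1.05x\rceil$, the expected number of violating sets of size $x$ is at most
\[
\binom{2\Lambda}x\binom{Kx}y\Big(\frac{2Kx}\Lambda\Big)^y\le\Big[(2e)^{2.05}K^{2.1}(x/\Lambda)^{0.05}\Big]^x.
\]
The bracket is at most $1/2$ and tends to zero for fixed $x$, so the sum over $x$ tends to zero.

\paragraph{Building the core.} Let $F_{\rm cl}$ be the set of marked variables within distance $2$ in $H$ of another marked variable. Let $Z$ consist of the free variables that
\begin{itemize}
\item are not robust in $G_0$, when $V_D$ is replaced by the set of free variables; or
\item have a ball in $G_0$ that violates the first property above; or
\item lie within distance $2$ of $F_{\rm cl}$ in $H$.
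\end{itemize}
Only $o(n)$ variables are equal or adjacent to a candidate or an explored variable, and $M=o(n)$. Hence $|Z|\le(\zeta+o(1))n$ whp.

We enlarge $Z$ by a standard closure argument. Start with $S=Z$. To \emph{use} a clause means to add all its free variables to $S$. Repeat the following steps, in a fixed order, as long as possible:
\begin{enumerate}
\item If an unused clause has two edges to $S$, use it.
\item If a free variable outside $S$ has two edges to clauses that meet $S$, use those clauses.
\end{enumerate}
To bound the number of steps, build a subgraph starting from the nodes $Z$. Each step supplies a path, possibly closed, with ends in $S$ and with one or three new interior nodes. (If the two clauses in step 2 coincide, it supplies two new nodes and three edges.) Add it. If an end is not yet in the subgraph, add it together with its edge to the clause that brought it into $S$.

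Each step adds at most five nodes, and one more edge than nodes. After $2|Z|$ steps we would have at most $11|Z|$ nodes and $|Z|$ more edges than nodes, contradicting \eqref{eq:sparse}. Therefore $|S|\le5k|Z|$.

Let $U_0$ be the set of free variables outside $S$, and let $U=U_0\setminus F$. Each variable of $U_0$ has at most one neighbor in $S$, since neither step applies. It has at most one neighbor in $F\setminus S$, since two such neighbors would lie in $F_{\rm cl}$. By robustness, $U$ supports every variable of $U_0$. Thus $U_0$ and $U$ are cores, and (G1) and (G2) hold.

\paragraph{Timers in every branch.} Fix $G_0$. If there are $n_\delta$ free variables of degree $\delta$, mark each of them independently with probability $M/n_\delta$. The true law of $F$ is this law conditioned on an event of probability at least $(n+1)^{-|D|}$. It suffices to show that (G3) fails with superpolynomially small probability under independent marking.

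Condition on $F_{\rm cl}$, which determines $U_0$. Let $v\in U_0$, and let $\mathcal B$ be its ball of radius $2$ in $H$. This ball is disjoint from $F_{\rm cl}$. Given any compatible marking outside $\mathcal B$, the choice $F\cap\mathcal B=\{v\}$ leaves $F_{\rm cl}$ unchanged. Its conditional probability is therefore at least its unconditional one, and so
\begin{equation}\label{eq:mark}
\Prob(v\in F\mid F_{\rm cl},\ F\setminus\mathcal B)\ge M/(2n).
\end{equation}

Consider a branch $(i,a)$ of $G_0$ with $i\in U_0$, and reveal the marks down to depth $R-3$. By (S1), a variable of a core has at least two children in that core. If $i\in U$, there are thus at least $2^{R-3}$ core descendants at depth $R-3$. Below each of them choose a path of three steps in $U_0$. The radius-$2$ ball around the end of a path contains no revealed variable and no other end. By \eqref{eq:mark}, the number of marked ends dominates a binomial variable with mean $2^{R-3}M/(2n)$.

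Choose $C_1$ so that this mean is at least $2N2^{AL}$. Then at least $N2^{AL}$ ends are marked, except with probability $e^{-N/4}$. On each such path, the first marked variable corresponds in $G'$ to a timer of depth at most $R$ whose parent is a core descendant. Different paths give different timers. A union bound over the branches proves (G3). \qed

\end{document}
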